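\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bP}{\bar\Phi}

\begin{document}

\title{Maxima of Standardized Sums of Stationary Gaussian Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider a centered stationary gaussian sequence with covariance function $r$ and partial sums $S_n$. Put $V(l)=\Var\, S_l$ and
$$
L_n=\max_{0\leq i<j\leq n}\frac{S_j-S_i}{\sqrt{V(j-i)}}.
$$
For independent summands, $L_n$ is known to be asymptotically Gumbel. We extend this to dependent summands. Let $\ell_n$ be the first $l$ with $V(l)\geq\log n$. If $r(n)\ell_n^2\to0$, and if $V$ is regularly varying with positive index or $r\geq0$, then $L_n$ obeys the same limit theorem as the largest of $f(n)$ independent standard normal variables, for an explicit $f(n)\asymp n\ell_n$. For non-negative non-increasing $r$, the condition $r(n)\ell_n^2\to0$ is also necessary for this conclusion. If $V(l)\sim l$, the condition reads $r(n)=o(1/\log^2n)$, and $o$ cannot be replaced by $O$. In particular, Berman's condition does not suffice.
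\end{abstract}

\section{Introduction}
For $x>e$ put
$$
a_x=\sqrt{2\log x}-\frac{\log\log x+\log4\pi}{2\sqrt{2\log x}},\qquad b_x=\frac1{\sqrt{2\log x}}.
$$
The largest of $n$ independent standard normal variables, centered by $a_n$ and divided by $b_n$, has a Gumbel limit. Berman~\cite{Ber} showed that independence may be replaced by stationarity and the condition $r(n)\log n\to0$ on the covariances. Mittal and Ylvisaker~\cite{MY} showed that the limit changes when $r(n)\log n$ tends to a positive constant; see~\cite{LM} for recent work on stronger correlations.

Our aim is to find the counterpart of these results for the following theorem. It is due to Siegmund and Venkatraman~\cite{SV} and, independently, to Kabluchko~\cite[Theorem~1.3 and Section~7]{K}. We write $\Phi$ for the standard normal distribution function and $\bP=1-\Phi$.

\begin{theorem}[\cite{SV,K}]\label{theo:iid}
Let $S_n$ be the partial sums of i.i.d.\ standard normal variables and let $L_n=\max_{0\leq i<j\leq n}(S_j-S_i)/\sqrt{j-i}$. Then
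\begin{equation}\label{eq:gumbel}
\lim_{n\to\infty}\P\left[L_n\leq a_{f(n)}+b_{f(n)}\tau\right]=\exp(-e^{-\tau}),\qquad\tau\in\R,
\end{equation}
with $f(n)=Hn\log n$ and
\begin{equation}\label{eq:Hiid}
H=\int_0^\infty\exp\Big\{-4\sum_{k=1}^\infty\frac1k\bP\big(\sqrt{k/(2y)}\big)\Big\}dy.
\end{equation}
\end{theorem}

Theorem~\ref{theo:iid} has been extended to higher dimensions~\cite{K2,SAC} and to non-gaussian summands~\cite{KW}, and an almost sure version was given in~\cite{KM}. In all these papers the summands are independent. For dependent increments, the closest results we know are those on Shepp statistics of gaussian processes; see~\cite{DHJ,TZ} and the references there. They concern continuous time and window lengths in a fixed bounded range. Dependent errors are also allowed in~\cite{DSV,KoM}, but for statistics with a scale-dependent penalty, whose limits are functionals of Brownian motion.

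From now on, $\{X_k,k\in\Z\}$ is a centered stationary gaussian sequence with $r(k)=\E[X_0X_k]$ and $r(0)>0$. Define $S_k$, $k\in\Z$, by $S_0=0$ and $S_k-S_{k-1}=X_k$, and let
$$
V(k)=\Var\, S_k,\qquad L_n=\max_{0\leq i<j\leq n}\frac{S_j-S_i}{\sqrt{V(j-i)}}.
$$
Put $\ell(t)=\min\{l\geq1:V(l)\geq t\}$ and $\ell_n=\ell(\log n)$. We use a growth condition and a mixing condition.
\begin{itemize}
\item[(A)] There are $\beta,c_0>0$ such that $V(l)\geq c_0(l/k)^\beta V(k)$ for all $l\geq k\geq1$, and $\sum_{k\geq1}V(k)^{1/\beta}k^{-3}<\infty$.
\item[(B)] $r(n)\ell_n^2\to0$ as $n\to\infty$.
\end{itemize}
For $z>0$ let
$$
\theta(z)=\P\left[S_k<\tfrac12\sqrt z\,V(k)\text{ for all }k\in\Z\setminus\{0\}\right].
$$
Our main result needs no smoothness, monotonicity or summability of $r$.

\begin{theorem}\label{theo:main}
Under {\rm(A)} and {\rm(B)}, relation~\eqref{eq:gumbel} holds with
$$
f(n)=n\sum_{l=1}^\infty\theta\left(\frac{2\log n}{V(l)}\right)^2,
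$$
and $f(n)\asymp n\ell_n$ as $n\to\infty$.
\end{theorem}

Condition (A) can be removed from the hypotheses for two large classes of sequences. The first contains the i.i.d.\ case and fractional gaussian noise with any Hurst index in $(0,1)$.

\begin{theorem}\label{theo:rv}
Let $V$ be regularly varying with index $\alpha\in(0,2]$ and assume~{\rm(B)}. Then~\eqref{eq:gumbel} holds with $f(n)=Hn\ell_n$, where
$$
H=\int_0^\infty\theta(2y^{-\alpha})^2dy\in(0,\infty).
$$
\end{theorem}

\begin{theorem}\label{theo:pos}
Let $r(k)\geq0$ for all $k$. Then {\rm(B)} implies the conclusion of Theorem~\ref{theo:main}. If, in addition, $r$ is non-increasing on $\{0,1,\ldots\}$, then this conclusion holds if and only if {\rm(B)} does.
\end{theorem}

When $V$ grows linearly, (B) asks for $r(n)=o(1/\log^2n)$, which is one logarithm more than in Berman's theorem. This order is exact.

\begin{theorem}\label{theo:counter}
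There is a centered stationary gaussian sequence with $V(l)\sim l$ and $r(n)=O(1/\log^2n)$ for which the conclusion of Theorem~\ref{theo:main} fails.
\end{theorem}

One may also keep the denominator $\sqrt{j-i}$ of Theorem~\ref{theo:iid}. For sequences with short memory this leads to a dichotomy.

\begin{theorem}\label{theo:sqrt}
Suppose that $\sum_{k\geq1}k|r(k)|<\infty$ and $\sum_{k\in\Z}r(k)=1$. Put
$$
L_n'=\max_{0\leq i<j\leq n}\frac{S_j-S_i}{\sqrt{j-i}},\qquad s=\sup_{l\geq1}\sqrt{\frac{V(l)}l}\geq1,\qquad\gamma=2\sum_{k=1}^\infty kr(k).
$$
\begin{itemize}
\item[1.] If $s=1$, then $L_n'$ satisfies~\eqref{eq:gumbel} with $f(n)=n\log n\int_0^\infty e^{-\gamma/y}\theta(2/y)^2dy$.
\item[2.] If $s>1$, then the supremum is attained at a finite number $m\geq1$ of lengths, and $L_n'/s$ satisfies~\eqref{eq:gumbel} with $f(n)=mn$.
\end{itemize}
\end{theorem}

We do not claim that (A) is optimal, but some growth of $V$ is needed. If $X_k=\xi_k-\xi_{k-1}$ with i.i.d.\ standard normal $\xi_k$, then $L_n/\sqrt{2\log n}$ tends to $\sqrt2$ in probability, rather than to $1$.

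\section{Extreme-Value Rates}
The following terminology is taken from~\cite{K}.

\begin{defi}
Let $f(n)\to\infty$. A sequence of random variables has rate $f$ if it satisfies~\eqref{eq:gumbel} in place of $L_n$.
\end{defi}

Recall that $x\bP(a_x+b_x\tau)\to e^{-\tau}$ as $x\to\infty$, and that a rate may be replaced by any asymptotically equivalent function. Theorem~\ref{theo:rv} gives the following rates for $L_n$. In each row, $H$ is the constant of that theorem and depends on $r$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
&Sequence&$f(n)$\\
\hline
1.&i.i.d.\ standard normal&$Hn\log n$\\
2.&$V(l)\sim l$, $r(k)=o(1/\log^2k)$&$Hn\log n$\\
3.&$V(l)=l^\alpha$, $0<\alpha<2$&$Hn(\log n)^{1/\alpha}$\\
4.&$r(k)\sim(\log k)^{-p}$, $p>1$&$Hn(\log n)^{1/2}(\frac12\log\log n)^{p/2}$\\
\hline
\end{tabular}
\end{center}

Row 3 is fractional gaussian noise, for which $r(k)=O(k^{\alpha-2})$. In row 4 we have $V(l)\sim l^2r(l)$. The same relation holds for a convex decreasing covariance with $r(k)=1/(\log k\log\log k)$ for large $k$, which exists by P\'olya's criterion. For this covariance $r(n)\ell_n^2\sim\frac12\log\log\log n$. By Theorem~\ref{theo:pos}, Berman's condition is therefore insufficient even for convex $r$.

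The outline of our proof follows~\cite{K}: we discard short and long intervals, divide the others into blocks, and decouple the blocks by Berman's inequality. In~\cite{K}, the analysis of one block relies on Brownian scaling and on the theory of locally stationary fields~\cite{ChL}. Under (A) and (B) there is no scaling and no usable expansion of the correlations. The main new step is Proposition~\ref{prop:decor}, which bounds the correlations once a sparse set of lengths has been removed.

Section~\ref{sec:lengths} identifies the lengths that matter and Section~\ref{sec:corr} studies the correlations. Theorem~\ref{theo:main} is proved in Section~\ref{sec:main}, Theorems~\ref{theo:pos} and~\ref{theo:counter} in Section~\ref{sec:sharp}, and Theorems~\ref{theo:rv} and~\ref{theo:sqrt} in Section~\ref{sec:const}.

\section{Short and Long Intervals}\label{sec:lengths}
In this section we assume only (A). Its positive constants $c,C$ depend only on $\beta$, $c_0$, upper and lower bounds for $V(1)$, an upper bound for the series in (A), and the parameter $\gamma$ where it appears.

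Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and scalar product of $L^2(\P)$. Put $\sigma=\sqrt V$ and $\psi(l)=V(l)/l^2$. For an integer interval $I=(i,j]$ of length $|I|=j-i$, write $S_I=S_j-S_i$ and $Z_I=S_I/\sigma(|I|)$. For $J=(i',j']$ put
$$
\rho_{IJ}=\langle Z_I,Z_J\rangle,\qquad d(I,J)=\max(|i-i'|,|j-j'|).
$$
The function $\sigma$ is subadditive. Comparing $V(l)$ with $V(\lceil l/k\rceil k)$, we get from the first part of (A) that
\begin{equation}\label{eq:V}
c_0(l/k)^\beta\leq V(l)/V(k)\leq C(l/k)^2,\qquad l\geq k\geq1.
\end{equation}
Also $\sqrt t\leq\sigma(\ell(t))\leq\sqrt t+\sigma(1)$. Together with~\eqref{eq:V}, this gives, for $t,M\geq1$,
\begin{equation}\label{eq:ell}
t\leq V(\ell(t))\leq Ct,\qquad\ell(Mt)\leq CM^{1/\beta}\ell(t),\qquad c\sqrt t\leq\ell(t)\leq Ct^{1/\beta}.
\end{equation}
The non-increasing function $h(y)=\ell(c_0y^\beta/3)^{-2}$ is integrable on $(0,\infty)$. Indeed, $\ell(t)^{-2}\leq2\sum_{k\geq\ell(t)}k^{-3}$, and $k\geq\ell(t)$ implies $V(k)\geq c_0t$. Hence
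$$
\int_0^\infty h(y)dy\leq C\sum_{k\geq1}V(k)^{1/\beta}k^{-3}<\infty.
$$

We use the following consequence of the Dudley and Borell inequalities~\cite[Theorems~1.3.3 and~2.1.1]{AT}. Let $\{R_t\}$ be a centered gaussian vector indexed by a finite subset of $[0,1]^2$. If it vanishes at one index and $\|R_t-R_{t'}\|\leq K|t-t'|^{\beta/2}$, then
\begin{equation}\label{eq:chain}
\E\exp\big(2\max_tR_t\big)\leq C(K,\beta).
\end{equation}

For $z>0$ let $W_k=\sqrt zS_k-zV(k)/2$, so that $\theta(z)=\P[W_k<0\text{ for all }k\neq0]$. Let $\theta_M(z)=\P[W_k<0\text{ for }0<|k|\leq M]$. The number $\theta(z)$ is a discrete generalized Pickands constant. The change of measure in the next proof is the one used for such constants in~\cite{DY,DEH}.

\begin{lemma}\label{lem:theta}
We have $\theta_M\to\theta$ locally uniformly on $(0,\infty)$ as $M\to\infty$. The function $\theta$ is continuous, tends to $1$ at infinity, and satisfies $\theta(z)\leq C/\ell(1/z)$ for $z\leq1$.
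\end{lemma}
\begin{proof}
Each $\theta_M$ is continuous, $\theta_0=1$, and $0\leq\theta_M(z)-\theta(z)\leq\sum_{|k|>M}e^{-zV(k)/8}$. This proves all claims but the last.

Under the probability measure $e^{W_k}d\P$, the variable $W_{k+j}-W_k$ has mean
$$
z\langle S_{k+j}-S_k,S_k\rangle-z(V(k+j)-V(k))/2=-zV(j)/2,
$$
and covariances are unchanged. Hence $\theta(z)=\E[e^{W_k};W_j<W_k\text{ for all }j\neq k]$ for each $k$. These events are disjoint. With $s=\ell(1/z)$ it follows that
$$
s\theta(z)\leq\E\exp\big(\max_{0\leq k<s}\sqrt zS_k\big).
$$
By~\eqref{eq:V} and~\eqref{eq:ell}, $zV(k)\leq C(k/s)^\beta$ for $0\leq k\leq s$. So~\eqref{eq:chain} bounds the right-hand side.
\end{proof}

For an integer $A\geq2$ and for $\gamma\geq0$ define
$$
\Lambda_n=[\ell_n/A,A\ell_n]\cap\N,\qquad z_l=\frac{2\log n}{V(l)},\qquad f_\gamma(n)=n\sum_{l\geq1}e^{-\gamma z_l/2}\theta(z_l)^2.
$$
For fixed $A$, we have $V(l)\asymp\log n$ uniformly in $l\in\Lambda_n$.

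\begin{lemma}\label{lem:f}
For large $n$ we have $cn\ell_n\leq f_\gamma(n)\leq Cn\ell_n$. Moreover,
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\frac1{\ell_n}\sum_{l\notin\Lambda_n}\theta(z_l)^2=0.
$$
\end{lemma}
\begin{proof}
If $A$ is large and $l>A\ell_n$, then $1/z_l\geq c_0(l/\ell_n)^\beta/3\geq1$, so $\theta(z_l)^2\leq Ch(l/\ell_n)$. Thus the normalized sum is at most $1/A+C\int_A^\infty h$. This also gives the upper bound for $f_\gamma$. If $\eps\ell_n/2\leq l\leq\eps\ell_n$, then $c\eps^{-\beta}\leq z_l\leq C\eps^{-2}$. For a small fixed $\eps$ these lengths have $\theta(z_l)\geq1/2$, which gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:long}
Let $u=u_n\sim\sqrt{2\log n}$. For $A\geq C$ and large $n$,
$$
\P\Big[\max_{I\subset(0,n],\,|I|\notin\Lambda_n}Z_I>u\Big]\leq Cn\ell_n\bP(u)\Big(\frac1A+\int_{A/2}^\infty h(y)dy\Big).
$$
\end{lemma}
\begin{proof}
At most $n\ell_n/A$ intervals are shorter than $\ell_n/A$, and for these we use the union bound.

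Let $y=2^pA$, $p=0,1,\ldots$, be such that $l=y\ell_n\leq n$. Then $V(l)/u^2\geq c_0y^\beta/3\geq1$. The number $s=\ell(V(l)/u^2)$ satisfies $s\leq l$ and $s^{-2}\leq h(y)$. Identify intervals with their pairs of endpoints, and cover those $I\subset(0,n]$ with $l<|I|\leq2l$ by at most $Cnl/s^2$ squares of side $s$. For two such intervals in one square,
$$
\|Z_I-Z_J\|\leq\frac{2\|S_I-S_J\|}{\sigma(|I|)}\leq C\frac{\sigma(s)}{\sigma(l)}\Big(\frac{d(I,J)}s\Big)^{\beta/2}\leq\frac Cu\Big(\frac{d(I,J)}s\Big)^{\beta/2}.
$$
In particular, $\rho_{IJ}\geq0$ for large $n$. Fix $I$ in the square. The vector $R_J=u(Z_J-\rho_{IJ}Z_I)$ is independent of $Z_I$, and~\eqref{eq:chain} applies to its maximum $R^*\geq0$. If some $Z_J$ exceeds $u$, then $Z_I^+>u-R^*/u$. Now $\P[Z_I^+>v]\leq2\bP(v)$ for all real $v$, and $\bP(u-x/u)\leq e^{2x}\bP(u)$ for $x\geq0$, $u\geq1$. Hence the square contributes at most $2\bP(u)\E e^{2R^*}\leq C\bP(u)$.

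The range $(l,2l]$ therefore contributes at most $Cn\ell_n\bP(u)yh(y)$. Summing over $p$ and using $yh(y)\leq2\int_{y/2}^yh$ completes the proof.
\end{proof}

\section{Correlations of Standardized Increments}\label{sec:corr}
We now assume (A) and (B) and fix $A$. Constants may depend on $r$ and $A$. Let $r^*(x)=\sup_{k\geq x}|r(k)|$. By (B), the monotonicity of $\ell$, and~\eqref{eq:ell},
\begin{equation}\label{eq:rstar}
\lim_{x\to\infty}r^*(x)\,\ell(M\log x)^2=0\qquad\text{for each }M\geq1.
\end{equation}
If the sets $I$ and $J$ are at distance at least $x$, then
\begin{equation}\label{eq:cov}
|\langle S_I,S_J\rangle|\leq|I|\,|J|\,r^*(x).
\end{equation}
Since $r(k)\to0$, the spectral measure has no atoms. A non-zero trigonometric polynomial has finitely many zeros on the circle, so the $X_k$ are linearly independent. In particular, $|\rho_{IJ}|<1$ for $I\neq J$.

We begin with neighboring intervals, using the conditioning of Pickands~\cite{P}.

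\begin{lemma}\label{lem:local}
Fix $M\in\N$. Let $l,u,v\to\infty$ so that $u^2/V(l)\to z\in(0,\infty)$ and $v\sim u$. Put $I=(0,l]$. Given $Z_I>v$, the vector $\{u(Z_{(s,l+t]}-Z_I)\}_{|s|,|t|\leq M}$ converges in law to $\{W_s'+W_t\}$, where $W'$ is an independent copy of $W$.
\end{lemma}
\begin{proof}
The numbers $x_k=\langle X_k,Z_I\rangle$ satisfy $x_{k+1}-x_k=(r(k)-r(k-l))/\sigma(l)$ and $|x_k+\ldots+x_{k+p-1}|\leq\sigma(p)$. Hence
$$
|x_k|\leq\sigma(p)/p+2pr(0)/\sigma(l)\qquad\text{for every }p\in\N.
$$
As $r(k)\to0$, we have $\sigma(p)/p\to0$. Thus $\sup_k|x_k|\to0$ as $l\to\infty$.

For $J=(s,l+t]$ write $S_J=S_I+D_J$, where $D_J=(S_{l+t}-S_l)-S_s$. Then $\langle D_J,Z_I\rangle\to0$, $\sigma(|J|)\sim\sigma(l)$ and $\rho_{IJ}\to1$. The vector
$$
R_J=u(Z_J-\rho_{IJ}Z_I)=\frac u{\sigma(|J|)}\big(D_J-\langle D_J,Z_I\rangle Z_I\big)
$$
is independent of $Z_I$. Its covariances converge to those of $\sqrt z(S_s'+S_t)$, where $S'$ is an independent copy of $S$. Since $\|R_J\|^2=u^2(1-\rho_{IJ}^2)$, we also get
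$$
u^2(1-\rho_{IJ})\to z(V(s)+V(t))/2.
$$
Finally, $u(Z_J-Z_I)=R_J-u(1-\rho_{IJ})Z_I$, and $Z_I/u\to1$ in conditional probability.
\end{proof}

For more distant intervals put
$$
\Delta(I,J)=\|Z_I-Z_J\|^2\log n=2(1-\rho_{IJ})\log n.
$$

\begin{proposition}\label{prop:decor}
There are $\eps,d_0>0$ and sets $E_n\subset\Lambda_n$ with $|E_n|=o(\ell_n)$ such that, for large $n$,
$$
\Delta(I,J)\geq\min\left\{(\log d(I,J))^{1+\eps},\log n\right\}
$$
whenever $|I|\in\Lambda_n\setminus E_n$, $|J|\in\Lambda_n$ and $d(I,J)\geq d_0$.
\end{proposition}
\begin{proof}
Write $I=(i,j]$, $J=(i',j']$, $d=d(I,J)$, $\Delta=\Delta(I,J)$ and $\lambda=\log\ell_n$. Let $T$ be the linear isometry defined by $TX_k=X_{k+1}$, and let $\nabla_m=T^m-1$. Then
\begin{equation}\label{eq:nabla}
\nabla_mS_I=T^jS_m-T^iS_m.
\end{equation}
Since $\nabla_m$ has norm at most $2$, for every $Y\neq0$ we have
\begin{equation}\label{eq:test}
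\sqrt\Delta\geq\frac{\sqrt{\log n}}{2\|Y\|}\left|\frac{\langle\nabla_mS_I,Y\rangle}{\sigma(|I|)}-\frac{\langle\nabla_mS_J,Y\rangle}{\sigma(|J|)}\right|.
\end{equation}
Recall that $\sigma(|I|)\asymp\sigma(|J|)\asymp\sqrt{\log n}$.

\medskip\noindent\textit{Step 1: the case $\log d\leq2\lambda^{1+\beta/4}$.}
Put $D=\min(d,\ell_n/A)$, which is large when $d_0$ and $n$ are. Let $x=\min(i,i')$ if $d=|i-i'|$, and $x=\max(j,j')$ otherwise. The endpoint $x$ is at distance at least $D$ from the other three. Take $m=\ell((\log D)^{1+\beta/2})$. By~\eqref{eq:ell} and~\eqref{eq:rstar},
$$
m\leq C(\log D)^{1/2}\ell(\log D)\leq D/2,\qquad m^2r^*(D/2)=o(\log D)=o(V(m))
$$
as $D\to\infty$. Apply~\eqref{eq:test} with $Y=T^xS_m$ and expand by~\eqref{eq:nabla}. One of the four scalar products equals $V(m)$. By~\eqref{eq:cov}, the others are at most $m^2r^*(D/2)$ in modulus. Thus $\Delta\geq cV(m)\geq c(\log D)^{1+\beta/2}$. In the present case $\log D\geq c(\log d)^{4/(4+\beta)}$, so
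\begin{equation}\label{eq:near}
\Delta\geq c(\log d)^{1+\beta/(4+\beta)}.
\end{equation}

\medskip\noindent\textit{Step 2: choice of a scale for larger $d$.}
In the remaining case, $t\leq\log d<2t$ for a power of two $t>\lambda^{1+\beta/4}$. The objects constructed in Steps 2 and 3 depend on $n$ and $t$, but not on $I$ and $J$. Since $\ell_n=o(e^t)$, the intervals $(i,j+\ell_n]$ and $(i',j'+\ell_n]$ are at distance at least $e^t/2$. Put $\eta=r^*(e^t/2)$. By~\eqref{eq:rstar}, $\eta\leq\ell(t)^{-2}$ for large $n$.

Fix $\delta>0$ so small that $1-2\delta/\beta\geq\delta+4/(4+\beta)$, and let $k=\ell(t^{1+\delta})$. Since $k\leq Ct^{\delta/\beta}\ell(t)$ and $\lambda\leq t^{4/(4+\beta)}$,
\begin{equation}\label{eq:psik}
\psi(k)\geq ct^{1-2\delta/\beta}\eta\geq ct^\delta\lambda\eta.
\end{equation}
Let $Q\geq0$ be the least integer with $2^Qk\geq\ell_n$, so that $Q\leq C\lambda$.

Suppose first that $\psi(2^Qk)\geq\psi(k)/2$. Then $\psi(\ell_n)\geq c\psi(k)$ by~\eqref{eq:V}. From~\eqref{eq:cov} and~\eqref{eq:psik} we get
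$$
|\rho_{IJ}|\leq C\eta/\psi(\ell_n)\leq Ct^{-\delta}\leq1/2.
$$
So $\Delta\geq\log n$. For such $t$ no length has to be removed, and we put $E(t)=\emptyset$.

Suppose now that $\psi(2^Qk)<\psi(k)/2$. Then $Q\geq1$, and the differences $\psi(2^qk)-\psi(2^{q+1}k)$, $0\leq q<Q$, add up to more than $\psi(k)/2$. Since $\sum_{q<Q}\frac15(4^{-q}+Q^{-1})<\frac12$, there is $m=2^qk<\ell_n$ with
$$
\psi(m)-\psi(2m)\geq\tfrac15(4^{-q}+Q^{-1})\psi(k).
$$
For $l\geq0$ put $g(l)=\|(T^l-1)S_m\|$. The parallelogram law and~\eqref{eq:psik} give
\begin{equation}\label{eq:gm}
g(m)^2=4V(m)-V(2m)\geq\frac45\Big(V(k)+\frac{m^2\psi(k)}Q\Big)\geq ct^\delta(t+m^2\eta).
\end{equation}

\medskip\noindent\textit{Step 3: the function $g$ is rarely small.}
Define $R>0$ by $R^2=t^{\delta/2}(t+m^2\eta)$, and let
$$
E(t)=\{l\in\Lambda_n:g(l)\leq R\}.
$$
We have $g(0)=0$, $|g(x+l)-g(x)|\leq g(l)$, and $g(1)\leq2\sigma(1)\leq R$ for large $n$. For an integer $p$ with $0\leq p\leq g(m)/(4R)$, let $x_p\in[0,m]$ be the least non-negative integer with $g(x_p)\geq4pR$. Then $g(x_p)\leq(4p+1)R$. Hence on the set $x_p+E(t)$ the function $g$ takes values in $[(4p-1)R,(4p+2)R]$.

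These translates of $E(t)$ are therefore disjoint. They lie in $[1,(A+1)\ell_n]$, and there are at least $g(m)/(4R)$ of them. By~\eqref{eq:gm}, $|E(t)|\leq C\ell_nt^{-\delta/4}$. Let $E_n$ be the union of the sets $E(t)$ over all powers of two $t>\lambda^{1+\beta/4}$. Then $|E_n|\leq C\ell_n\lambda^{-\delta/4}=o(\ell_n)$.

\medskip\noindent\textit{Step 4: conclusion.}
Let $|I|\notin E_n$, and let $t$ be as in the second case of Step~2. Take $Y=\nabla_mS_I$. By~\eqref{eq:nabla} and~\eqref{eq:cov},
$$
\|Y\|=g(|I|)>R,\qquad|\langle\nabla_mS_J,Y\rangle|\leq4m^2\eta\leq4t^{-\delta/2}\|Y\|^2.
$$
For large $n$, \eqref{eq:test} yields $\Delta\geq c\|Y\|^2\geq c(\log d)^{1+\delta/2}$. Together with~\eqref{eq:near}, this proves the proposition for any $\eps<\min\{\delta/2,\beta/(4+\beta)\}$ and large enough $d_0$.
\end{proof}

\section{Standardized Increments of a Stationary Gaussian Sequence}\label{sec:main}
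In view of Lemma~\ref{lem:f}, Theorem~\ref{theo:main} is the case $w=V$ of the following statement.

\begin{theorem}\label{theo:w}
Assume {\rm(A)} and {\rm(B)}. Let $w(l)\geq V(l)$ for all $l\geq1$, and let $w(l)-V(l)\to\gamma\in[0,\infty)$. Then $\max_{I\subset(0,n]}S_I/\sqrt{w(|I|)}$ has rate $f_\gamma$.
\end{theorem}

Fix $\tau\in\R$ and put $u=a_{f_\gamma(n)}+b_{f_\gamma(n)}\tau$. By Lemma~\ref{lem:f} and~\eqref{eq:ell},
\begin{equation}\label{eq:u}
f_\gamma(n)\bP(u)\to e^{-\tau},\qquad u^2\sim2\log n,\qquad n\ell_n\bP(u)=O(1).
\end{equation}
Let $v_l=u\sqrt{w(l)/V(l)}\geq u$ and $U_I=Z_I-v_{|I|}$. We need the probability that $U_I\leq0$ for all $I\subset(0,n]$. Fix $A$. For $l\in\Lambda_n$ the numbers $z_l$ stay in a compact subset of $(0,\infty)$, and uniformly in these $l$,
\begin{equation}\label{eq:vl}
u(v_l-u)=\gamma z_l/2+o(1),\qquad\bP(v_l)=(e^{-\gamma z_l/2}+o(1))\bP(u).
\end{equation}

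Let $N=\lfloor n^{1/20}\rfloor$, and let $\mathcal R$ be the set of intervals $I\subset(0,N]$ with $|I|\in\Lambda_n$. We treat this block by summing over the position of the maximum, in the spirit of~\cite{SY,DY}.

\begin{lemma}\label{lem:block}
The probability $p_n=\P[\max_{I\in\mathcal R}U_I>0]$ satisfies
$$
p_n=N\bP(u)\Big(\sum_{l\in\Lambda_n}e^{-\gamma z_l/2}\theta(z_l)^2+o(\ell_n)\Big).
$$
\end{lemma}
\begin{proof}
The $U_I$ are almost surely distinct, so
\begin{equation}\label{eq:argmax}
p_n=\sum_{I\in\mathcal R}\P\left[U_I>0,\ U_J<U_I\text{ for all }J\in\mathcal R\setminus\{I\}\right].
\end{equation}
Fix an integer $M\geq d_0$. Call $I$ regular if $|I|\notin E_n$ and all $J$ with $d(I,J)\leq M$ belong to $\mathcal R$. Only $o(N\ell_n)$ intervals of $\mathcal R$ are not regular, and each contributes at most $\bP(u)$.

Let $I$ be regular. The function $e^{x^2/2}\bP(x)$ decreases and $u^2\geq\log n$ for large $n$. Considering $Z_I+Z_J$, we therefore get
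$$
\P[Z_I>u,Z_J>u]\leq\bP\Big(u\sqrt{2/(1+\rho_{IJ})}\Big)\leq\bP(u)e^{-\Delta(I,J)/8}.
$$
At most $8d$ intervals $J$ have $d(I,J)=d$. By Proposition~\ref{prop:decor}, dropping the constraints with $d(I,J)>M$ increases the term of $I$ in~\eqref{eq:argmax} by at most
$$
\bP(u)\Big(\sum_{d>M}8d\,e^{-(\log d)^{1+\eps}/8}+N^2n^{-1/8}\Big).
$$
The bracket tends to $0$ if first $n\to\infty$ and then $M\to\infty$.

For $d(I,J)\leq M$ we have $u(v_{|J|}-v_{|I|})\to0$ by~\eqref{eq:vl}. As $W_0=W_0'=0$, the event that $W_s'+W_t<0$ for all $(s,t)\neq(0,0)$ with $|s|,|t|\leq M$ has probability $\theta_M(z)^2$. Its boundary has probability zero. Lemma~\ref{lem:local}, stationarity and~\eqref{eq:vl} give, with $l=|I|$,
$$
\P\left[U_I>0,\ U_J<U_I\text{ if }0<d(I,J)\leq M\right]=\bP(u)\big(e^{-\gamma z_l/2}\theta_M(z_l)^2+o(1)\big).
$$
This is uniform in regular $I$, as one sees by passing to subsequences along which $z_l$ converges. Each length $l\in\Lambda_n$ occurs $N-l+1\sim N$ times in $\mathcal R$. It remains to sum over $I$, let $n\to\infty$, and then let $M\to\infty$ using Lemma~\ref{lem:theta}.
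\end{proof}

To pass from one block to many we use Berman's inequality.

\begin{lemma}[{\cite[Theorem~4.2.1]{LLR}}]\label{lem:berman}
Let $\xi,\xi'$ be gaussian vectors with standard normal components and correlations $\rho_{ij},\rho_{ij}'$, and let $m_{ij}=\max(|\rho_{ij}|,|\rho_{ij}'|)<1$ for $i\neq j$. For any real $x_i$, the probabilities $\P[\xi_i\leq x_i\text{ for all }i]$ and $\P[\xi_i'\leq x_i\text{ for all }i]$ differ by at most
$$
\frac1{2\pi}\sum_{i<j}\frac{|\rho_{ij}-\rho_{ij}'|}{(1-m_{ij}^2)^{1/2}}\exp\Big(-\frac{x_i^2+x_j^2}{2(1+m_{ij})}\Big).
$$
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:w}}]
Put $N'=\lfloor\sqrt N\rfloor$. Place $\kappa_n=\lfloor n/(N+N')\rfloor\sim n/N$ blocks of length $N$ in $(0,n]$, separated by gaps of length $N'$. Among the intervals $I\subset(0,n]$ with $|I|\in\Lambda_n$, only $o(n\ell_n)$ are not contained in a block. By~\eqref{eq:u}, they may be ignored.

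By~\eqref{eq:rstar} and~\eqref{eq:cov}, correlations between different blocks are bounded in modulus by
$$
\bar\rho=C\ell_n^2r^*(N')/\log n=o(1/\log n).
$$
By Lemma~\ref{lem:berman}, making the blocks independent changes the probability of no exceedance by at most
$$
C(n\ell_n)^2\bar\rho\,e^{-u^2/(1+\bar\rho)}\leq C\bar\rho u^2\big(n\ell_n\bP(u)\big)^2\to0.
$$
For independent blocks this probability is $(1-p_n)^{\kappa_n}$. Lemma~\ref{lem:block} now gives
$$
\P\Big[\max_{I\subset(0,n],\,|I|\in\Lambda_n}U_I\leq0\Big]=\exp\Big(-n\bP(u)\sum_{l\in\Lambda_n}e^{-\gamma z_l/2}\theta(z_l)^2\Big)+o(1).
$$
Let $n\to\infty$ and then $A\to\infty$. By Lemma~\ref{lem:f} and~\eqref{eq:u}, the upper and lower limits of the right-hand side both tend to $\exp(-e^{-\tau})$. The lengths outside $\Lambda_n$ are negligible by Lemma~\ref{lem:long}, because $v_l\geq u$.
\end{proof}

\section{Sharpness of the Mixing Condition}\label{sec:sharp}
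Both negative results rest on the mechanism found by Mittal and Ylvisaker~\cite{MY}: a few gaussian variables shift the whole field by an amount comparable to the fluctuations of its maximum.

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:pos}}]
Since $r\geq0$, the function $V$ is increasing and superadditive. So the first part of (A) holds with $\beta=1$ and $c_0=1/2$. In particular, \eqref{eq:V} and~\eqref{eq:ell} hold, and $\ell_n=O(\log n)$.

\medskip\noindent\textit{Sufficiency.} We show that (B) implies the second part of (A). Put $\Sigma_N=\sum_{k=1}^NV(k)/k^3$. From $V(k)\leq k(r(0)+2\sum_{j=1}^kr(j))$ and (B), we get
$$
\Sigma_N\leq2r(0)+4\sum_{j=1}^N\frac{r(j)}j\leq C+\frac1{16}\sum_{j=2}^N\frac1{j\ell_j^2}.
$$
Let $N$ be so large that $2\ell_N\leq N$. We have $\ell_j^{-2}\leq8\sum_{k=\ell_j}^{2\ell_j}k^{-3}$, and $k\geq\ell_j$ implies $j\leq e^{V(k)}$. Hence
$$
\sum_{j=2}^N\frac1{j\ell_j^2}\leq8\sum_{k=1}^N\frac1{k^3}\sum_{2\leq j\leq e^{V(k)}}\frac1j\leq8\Sigma_N.
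$$
Thus $\Sigma_N\leq2C$, and Theorem~\ref{theo:main} applies.

\medskip\noindent\textit{Necessity.} Let $r$ be non-increasing. Suppose that $L_n$ has a rate $f$ with $f(n)\geq2\eps n\ell_n$ for some $\eps\in(0,1)$ and all large $n$, and that (B) fails. We work along a subsequence on which $r(n)\ell_n^2\geq c$. Call $I\subset(0,n]$ long if $|I|>\eps\ell_n$, and short otherwise. There are at most $f(n)/2$ short intervals.

Let $\xi=S_n/\sigma(n)$. For $1\leq k\leq n$, monotonicity of $r$ gives
$$
\langle X_k,\xi\rangle\geq\frac1{\sigma(n)}\sum_{j=0}^{n-1}r(j)\geq\frac{\sigma(n)}{2n}\geq\frac12\sqrt{r(n)}.
$$
For long $I$ we have $\psi(|I|)\leq C\psi(\ell_n)$ by~\eqref{eq:V}, with $C$ depending on $\eps$. Hence, for some $c_1>0$,
$$
\langle Z_I,\xi\rangle\geq\frac12\sqrt{r(n)/\psi(|I|)}\geq c\sqrt{r(n)\ell_n^2/\log n}\geq c_1b_{f(n)}.
$$
For $x\geq0$ put $u(x)=a_{f(n)}-b_{f(n)}x$. Let $\Omega_x$ be the event that $Z_I\leq u(x)$ for all long $I$, and let $s=x/c_1$. Under the measure $e^{-s\xi-s^2/2}d\P$, each long $Z_I$ is shifted down by at least $b_{f(n)}x$. By the Cauchy--Schwarz inequality,
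$$
\P[\Omega_0]\leq\E\big[e^{-s\xi-s^2/2};\Omega_x\big]\leq e^{s^2/2}\P[\Omega_x]^{1/2}.
$$
All $\rho_{IJ}$ are non-negative. By Slepian's lemma~\cite[Corollary~4.2.3]{LLR}, replacing the short variables by independent ones can only decrease $\P[L_n\leq u(x)]$. Therefore
$$
\P[L_n\leq u(x)]\geq e^{-s^2}\P[\Omega_0]^2\,\Phi(u(x))^{f(n)/2}.
$$
Since $\P[\Omega_0]\geq\P[L_n\leq u(0)]\to e^{-1}$, we obtain in the limit
$$
\exp(-e^x)\geq\exp\big(-x^2/c_1^2-2-e^x/2\big).
$$
This is false for large $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:counter}}]
Let $n_m=2^{2^m}$, $\omega_m=1/\log n_m$ and $K>0$. Let $\zeta_k$ be i.i.d.\ standard normal. Let $\xi^{(m)},\tilde\xi^{(m)}$ be centered stationary gaussian sequences with variance $1$ and covariance $\sin(kn_m^{-3})/(kn_m^{-3})$. All these sequences are taken to be independent. Define
$$
X_k=\zeta_k+\sum_{m\geq m_0}X_k^{(m)},\qquad X_k^{(m)}=K\omega_m\big(\xi_k^{(m)}\cos k\omega_m+\tilde\xi_k^{(m)}\sin k\omega_m\big).
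$$
The sequence $X^{(m)}$ is stationary. Its spectral measure has mass $K^2\omega_m^2$ and is uniform on $\pm[\omega_m-n_m^{-3},\omega_m+n_m^{-3}]$. Hence its partial sums $S^{(m)}_l$ have variance
$$
V_m(l)\leq CK^2\min(l^2\omega_m^2,1)\leq CK^2l\omega_m.
$$
Choose $m_0=m_0(K)$ so large that $l\leq V(l)\leq2l$ for all $l$. Then (A) holds with $\beta=1$ and $c_0=1/2$, and the constants of Section~\ref{sec:lengths}, as well as an integrable majorant of $h$, can be chosen independently of $K$. By dominated convergence $V(l)\sim l$, so $\ell_n\sim\log n$. Moreover,
$$
|r(k)|\leq K^2\sum_{n_m\geq k^{1/6}}\omega_m^2+K^2k^{-1/2}\sum_{n_m<k^{1/6}}\omega_m^2=O(1/\log^2k).
$$

Let $f$ be as in Theorem~\ref{theo:main}. Take $n=n_m$ and $u=a_{f(n)}$, and let $m\to\infty$. The conclusion of that theorem would give $\P[L_n>u]\to1-e^{-1}>1/2$. By Lemma~\ref{lem:f}, $\limsup n\ell_n\bP(u)\leq C$. By Lemma~\ref{lem:long}, we can fix $A$, independently of $K$, such that the lengths outside $\Lambda_n$ contribute at most $1/4$ to $\limsup\P[L_n>u]$.

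Let $\hat X_k$ be defined like $X_k^{(m)}$, but with $\xi_0^{(m)},\tilde\xi_0^{(m)}$ in place of $\xi_k^{(m)},\tilde\xi_k^{(m)}$. Then $\sum_{k=1}^n\|X_k^{(m)}-\hat X_k\|=O(1/n)$. The sum of the $\hat X_k$ over an interval of length $l\in\Lambda_n$ has standard deviation
$$
\nu_l=K\omega_m\frac{|\sin(l\omega_m/2)|}{\sin(\omega_m/2)}=\nu(y)+o(1),
$$
where $y=l/\log n$ and $\nu(y)=2K|\sin(y/2)|$. Its modulus is at most $\nu_l$ times the euclidean norm of $(\xi_0^{(m)},\tilde\xi_0^{(m)})$. Consequently, $V_m(l)=\nu_l^2+o(1)$. Also, outside an event of probability $e^{-9/2}+o(1)$, we have $S_I^{(m)}\leq3\nu_{|I|}+1$ for all $I\subset(0,n]$ with $|I|\in\Lambda_n$.

The variable $S_I-S_I^{(m)}$ has variance $V(l)-V_m(l)$, where $l=|I|$, and $u^2/V(l)=2/y+o(1)$. So, uniformly in $l\in\Lambda_n$,
$$
\P\big[S_I-S_I^{(m)}>u\sigma(l)-3\nu_l-1\big]=(G_K(y)+o(1))\bP(u),
$$
where $G_K(y)=\exp\{-\nu(y)^2/y+\sqrt{2/y}\,(3\nu(y)+1)\}$. The union bound yields
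$$
\limsup_{m\to\infty}\P[L_n>u]\leq\frac14+e^{-9/2}+C\int_{1/A}^AG_K(y)dy.
$$
On $[1/A,A]$ we have $G_K\leq\exp(9/2+\sqrt{2A})$, and $G_K\to0$ almost everywhere as $K\to\infty$. Hence the right-hand side is less than $1/2$ for large $K$.
\end{proof}

\section{Integral Formulas for the Constants}\label{sec:const}
It remains to evaluate $f_\gamma$ for regularly varying $V$.

\begin{lemma}\label{lem:rv}
Let $V$ be regularly varying with index $\alpha\in(0,2]$. Then {\rm(A)} holds and, for every $\gamma\geq0$,
$$
\lim_{n\to\infty}\frac{f_\gamma(n)}{n\ell_n}=\int_0^\infty e^{-\gamma y^{-\alpha}}\theta(2y^{-\alpha})^2dy\in(0,\infty).
$$
\end{lemma}
\begin{proof}
We have $V(l)>0$ for all $l\geq1$, since otherwise $V$ would be periodic. Take $\beta\in(\alpha/2,\alpha)$. The first part of (A) follows from Potter's bounds~\cite[Theorem~1.5.6]{BGT}, and the second from $\alpha/\beta<2$.

Since $V(\ell_n)\sim\log n$, the uniform convergence theorem~\cite[Theorem~1.5.2]{BGT} gives $z_l=2(l/\ell_n)^{-\alpha}+o(1)$ uniformly in $l\in\Lambda_n$. As $\theta$ is continuous, the part of $f_\gamma(n)/(n\ell_n)$ coming from $\Lambda_n$ converges to the integral over $[1/A,A]$. Now let $A\to\infty$ and use Lemma~\ref{lem:f}.
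\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:rv}}]
Combine Theorem~\ref{theo:main} with Lemma~\ref{lem:rv} for $\gamma=0$.
\end{proof}

For i.i.d.\ standard normal summands, the two halves of $W$ are independent random walks. Spitzer's identity, as in~\cite[Section~7]{K}, then gives
$$
\theta(z)=\exp\Big\{-2\sum_{k\geq1}\frac1k\bP\big(\sqrt{zk}/2\big)\Big\},
$$
and the constant of Theorem~\ref{theo:rv} reduces to~\eqref{eq:Hiid}.

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:sqrt}}]
We have
$$
V(l)=l-\sum_{k\in\Z}\min(|k|,l)r(k)=l-\gamma+o(1).
$$
Thus $V$ is regularly varying with index $1$ and $\ell_n\sim\log n$. Condition (B) holds because $r(k)=o(1/k)$. If $s=1$, then $V(l)\leq l$ for all $l$ and $\gamma\geq0$. Theorem~\ref{theo:w} with $w(l)=l$ and Lemma~\ref{lem:rv} give the first claim.

Let $s>1$. Since $V(l)/l\to1$, the supremum is attained at finitely many lengths, and $V(l)/l\leq s_1^2$ for all other lengths, with some $0<s_1<s$. The maximum over these other lengths is at most $s_1L_n^+$. It can be ignored, because $L_n/\sqrt{2\log n}\to1$ in probability by Theorem~\ref{theo:rv}.

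For the $m$ maximizing lengths we have $S_I/(s\sqrt{|I|})=Z_I$. There are $mn+O(1)$ such variables. Their correlations are $O(1/d(I,J))$. By stationarity and linear independence, they are bounded in modulus by some $\rho_0<1$. At the level $a_{mn}+b_{mn}\tau$, Lemma~\ref{lem:berman} compares them with independent variables up to an error of at most
$$
Cn(\log n)\,n^{-2/(1+\rho_0)+o(1)}\to0.
$$
This gives the second claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler, J.~E. Taylor. \textit{Random Fields and Geometry}. Springer, 2007.
\bibitem{Ber} S.~M. Berman. Limit theorems for the maximum term in stationary sequences. \textit{Ann. Math. Statist.} 35 (1964), 502--516.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, J.~L. Teugels. \textit{Regular Variation}. Cambridge University Press, 1987.
\bibitem{ChL} H.~P. Chan, T.~L. Lai. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \textit{Ann. Probab.} 34 (2006), 80--121.
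\bibitem{DEH} K. D\c ebicki, S. Engelke, E. Hashorva. Generalized Pickands constants and stationary max-stable processes. arXiv:1602.01613.
\bibitem{DHJ} K. D\c ebicki, E. Hashorva, L. Ji. Extremes of a class of nonhomogeneous Gaussian random fields. \textit{Ann. Probab.} 44 (2016), 984--1012.
\bibitem{DSV} H. Dette, T. Sch\"uler, M. Vetter. Multiscale change point detection for dependent data. arXiv:1811.05956.
\bibitem{DY} A.~B. Dieker, B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. \textit{Bernoulli} 20 (2014); arXiv:1206.5840.
\bibitem{K} Z. Kabluchko. Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.
\bibitem{K2} Z. Kabluchko. Extremes of the standardized Gaussian noise. \textit{Stochastic Process. Appl.} 121 (2011); arXiv:1007.0312.
\bibitem{KM} Z. Kabluchko, A. Munk. Exact convergence rate for the maximum of standardized Gaussian increments. \textit{Electron. Commun. Probab.} 13 (2008), 302--310.
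\bibitem{KW} Z. Kabluchko, Y. Wang. Limiting distribution for the maximal standardized increment of a random walk. \textit{Stochastic Process. Appl.} 124 (2014); arXiv:1211.3301.
\bibitem{KoM} J. K\"ohne, F. Mies. At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\bibitem{LLR} M.~R. Leadbetter, G. Lindgren, H. Rootz\'en. \textit{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{LM} J. Li, S. Muirhead. The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\bibitem{MY} Y. Mittal, D. Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. \textit{Stochastic Process. Appl.} 3 (1975), 1--18.
\bibitem{P} J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. \textit{Trans. Amer. Math. Soc.} 145 (1969), 51--73.
\bibitem{SAC} J. Sharpnack, E. Arias-Castro. Exact asymptotics for the scan statistic and fast alternatives. arXiv:1409.7127.
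\bibitem{SV} D. Siegmund, E.~S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. \textit{Ann. Statist.} 23 (1995), 255--271.
\bibitem{SY} D. Siegmund, B. Yakir. Tail probabilities for the null distribution of scanning statistics. \textit{Bernoulli} 6 (2000), 191--213.
\bibitem{TZ} Z. Tan, S. Zheng. Extremes of a type of locally stationary Gaussian random fields with applications to Shepp statistics. arXiv:1910.03794.
\end{thebibliography}

\end{document}
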